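# Learning Arbitrary Context Free Grammars in Quasi-Polynomial Time Aided by Drift in the Sample Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a probabilistic context free grammar from positive structural examples is, in the worst case, as hard as learning parity with noise. Known efficient algorithms use queries or require the grammar to be deterministic or well conditioned. We show that a slight irregularity of usage can replace these requirements. Take any grammar, however ambiguous, and multiply the probability of each binary rule, at each place in the sentence, by an independent random factor within an inverse polynomial of 1. This leaves the tree language unchanged. We give an algorithm which learns the resulting distribution on trees with $\ell$ leaves in time $N^{O(\log \ell)}$, where $N$ is the size of the problem. One step of Bayesian repeated learning supplies enough drift. The algorithm also succeeds when nothing depends on position and the grammar is instead slightly over-generalized, with two random weights per non-terminal. The proof shows that drift makes the hidden categories recoverable, up to a small linear space, by cutting and pasting the visible distribution along a few contexts.

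## 1 Introduction

A structural example is a parse tree from which the non-terminals have been erased. By Gold's theorem [13], such examples alone do not make the context free grammars identifiable in the limit. Sakakibara obtained efficient algorithms by adding queries [21] and by restricting attention to reversible grammars [22]. Fernau [10] extended the second approach to a family of classes.

Seginer [24] proposed taking the missing information from the way the language is used. His learner describes a subtree by the contexts, out of a finite set, in which it may occur, and it picks this set according to frequency. He proved that, when the context sets stay within a fixed finite set, repeated learning enlarges any language until it becomes learnable. He gave no bound on the resources needed, and he left it as an empirical matter whether usage points to the right contexts.

When the examples come from a probabilistic grammar, identification in the limit is possible ([3],[9]), so the question becomes one of efficiency. Here the obstacle is that very simple grammars generate noisy parities ([18],[20]), for which the best known algorithm takes time $2^{O(\ell/\log\ell)}$ on $\ell$ bits [2]. Efficient learners have avoided this obstacle by asking queries ([11],[19]), by assuming determinism and distinguishable states [6], or by assuming that given features of subtrees and contexts yield well conditioned matrices ([7],[20]). The last assumption amounts to being handed a good context set.

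We prove that slightly irregular usage lets the learner find good context sets for *every* grammar. Suppose the grammar has $n$ non-terminals and vocabulary $\Sigma$, and its rule probabilities drift by a random amount of order $\sigma$, independently at different places in the sentence. Then the distribution of trees with $\ell$ leaves can be learned to accuracy $\varepsilon$, with probability $1-\delta$, in time

$$\left(\frac{n\ell|\Sigma|}{\sigma\delta}\right)^{O(\log \ell)}\varepsilon^{-O(1)} .$$

No assumption is made on ambiguity, conditioning, distinguishability or the smallest rule probability. The parameter $n$ refers to the grammar itself, and not to an equivalent deterministic tree automaton, which may be exponentially larger.

This is a smoothed analysis in the sense of Spielman and Teng [25], applied to learning as in [17]. The closest result known to us is that of Bhaskara, Chen, Perreault and Vijayaraghavan [1], who learn overcomplete hidden Markov models in polynomial time. They perturb every entry of the observation matrix and require a sparse, well conditioned transition matrix, so that the relevant matrices acquire full rank. Our running time is larger, but we treat all grammars and allow the matrices to remain singular. As far as we know, no subexponential bound was previously available in this generality, even for automata.

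The algorithm (section 2) learns the distributions of parts of trees, doubling their size as it goes. Section 3 proves that it converges under a deterministic condition, which we call transparency. Section 4 shows that drift, repeated learning and slight over-generalization each produce transparent distributions. Section 5 explains how the context sets are computed.

Two classical facts lie behind the proof. A linear space of matrices is tangent, at a member of maximal rank, to the matrices of that rank (Flanders [12]). Tangent spaces of tensors with low rank at all cuts have small dimension (see [15]). We need quantitative forms of both facts which do not depend on any singular value. The numerical routines of section 5 are built from [5], [8] and [16].

## 2 The Learning Algorithm

Grammars are in Chomsky normal form, and their $n$ non-terminals are called *categories*. A structural example is then a binary tree whose leaves are labeled by words from $\Sigma$. Other trees can be encoded as binary trees by adding bracket leaves. We fix a sentence length $\ell\ge2$ and put $N=n\ell|\Sigma|$.

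For a function or a matrix, $\|\cdot\|$ denotes the sum of the absolute values of its entries, and all distances refer to this norm. The norm of an operator between such spaces is written $\|\cdot\|_{\rm op}$. Running times count arithmetic operations on real numbers.

A *span* is a nonempty interval of $\{1,\dots,\ell\}$. A *frame* $\phi=(I,K)$ consists of a span $I$ and a *gap* $K$, which is either empty or a span contained in $I$. Its *size* is $|I\setminus K|$. A *piece* of $\phi$ is a binary tree which has, in their natural order, one leaf labeled by a word for each position in $I\setminus K$ and, if $K\neq\emptyset$, one leaf labeled $*$ standing for all of $K$. We write $X_\phi$ for the finite set of these pieces. A frame is *basic* if its pieces are single leaves.

A *source* gives a nonnegative function $f_\phi$ on each $X_\phi$, with $\|f_\phi\|\le1$. For a frame $\phi$ of the learner's choice, an example yields the piece $x$ with probability $f_\phi(x)$, and otherwise yields nothing. The goal is to learn $f=f_{([1,\ell],\emptyset)}$. A random tree with $\ell$ leaves defines a source in the obvious way. If it has a node covering $I$, and a node covering $K$ when $K\ne\emptyset$, it yields the subtree at $I$ with the subtree at $K$ replaced by $*$.

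A *span of $\phi$* is a span $J$ covered by a node of some piece of $\phi$. Cutting a piece at such a node gives a *subtree*, which is a piece of $(J,K\cap J)$, and a *context*, which is the remainder. With $\phi$ understood, let $X_J$ and $Y_J$ be the sets of these subtrees and contexts. The pieces with a node at $J$ correspond to $X_J\times Y_J$. The restriction of a function $g$ to them is therefore a matrix $H_J(g)$, with rows indexed by subtrees and columns by contexts.

A *split* $(J,J_1,J_2)$ of $\phi$ consists of the spans of an internal node and its two children in some piece. There are at most $\ell^3$ splits. The pieces containing a given split correspond to $Y_J\times X_{J_1}\times X_{J_2}$. For functions $g_0,g_1,g_2$ on these three sets, $g_0\otimes g_1\otimes g_2$ denotes their product, extended by zero to all other pieces. The same notation is used for spaces of functions.

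Let $\phi=(I,K)$ be non-basic, of size $m$. In any piece, the nodes whose span $J$ satisfies $K\subseteq J$ and $|J\setminus K|>m/2$ form a path starting at the root. The last of these nodes is internal, and we call its split *central*. Every piece contains exactly one central split, and whether a split is central depends only on its three spans. A central split cuts a piece into pieces of the three *subframes*

$$\phi_0=(I,J),\qquad \phi_1=(J_1,K\cap J_1),\qquad \phi_2=(J_2,K\cap J_2).$$

These have size at most $m/2$, except that a frame with a gap may have a gap-free subframe of size up to $m$.

Give basic frames *level* 0, and give every other frame a level one greater than the highest level of its subframes. By induction, a frame of size $m\ge 1$ has level at most $2\log_2m$ if it has no gap and at most $2\log_2m+1$ otherwise.

The algorithm has an accuracy parameter $\eta$. It computes a space $W_\phi$ of functions on $X_\phi$ for each of the at most $\ell^4$ frames. For a basic frame, $W_\phi$ consists of all functions. The other frames are treated in increasing order of level, as follows.

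1. Let $V_\phi$ be the sum, over all central splits, of the spaces $W_{\phi_0}\otimes W_{\phi_1}\otimes W_{\phi_2}$.
2. Using fresh examples, fit a function $w_\phi\in V_\phi$ to $f_\phi$.
3. For each span $J$ of $\phi$, choose a set of at most $k$ contexts and a set of at most $k$ subtrees, where $k=N^{O(1)}$. Let $C_J$ be spanned by the corresponding columns of $H_J(w_\phi)$, and let $R_J$ be spanned by the corresponding rows.
4. Put
$$W_\phi=\sum_{\text{splits }(J,J_1,J_2)}R_J\otimes C_{J_1}\otimes C_{J_2}\;+\sum_{\text{leaf spans }J}R_J\otimes\mathbb R^{X_J}.$$

The output is $w=w_{([1,\ell],\emptyset)}$. Each $W_\phi$ and $V_\phi$ comes with a spanning set of size $N^{O(1)}$. The exponent does not depend on the level, because step 3 resets the dimension.

Functions are stored as *charts*. A chart is a finite set of symbols, each attached to a span, with real weights for binary rules, for leaf labels and for start symbols. Its value on a tree is the sum, over all labelings of the nodes, of the product of the weights used. Its size is its number of symbols.

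Sizes add under linear combinations and under $\otimes$. A column of $H_J$ is obtained by keeping the symbols inside $J$ and changing the start weights. A row is obtained by turning the symbols at $J$ into weighted leaves. Neither operation increases the size. Thus sizes grow by a factor $N^{O(1)}$ per level, and all charts have size $N^{O(\log\ell)}$.

Steps 2 and 3 are specified in section 5. They run in time polynomial in $N$, the chart sizes, $1/\eta$ and the logarithm of the inverse failure probability, and they give the following guarantees.

**(F)** $\|w_\phi-f_\phi\|\le N^{O(1)}\operatorname{dist}(f_\phi,V_\phi)+\eta$.

**(C)** If $H_J(w_\phi)$ is within $e$ of a matrix of rank at most $n$, then it is within $N^{O(1)}e$ of a matrix with all columns in $C_J$, and also of a matrix with all rows in $R_J$.

## 3 Convergence of the Algorithm

The distribution of a large piece is not determined by the distributions of its three parts. One needs to know these separately for each hidden category at the cut. Step 4 is meant to produce a space which contains these unobserved functions, and we first determine which functions it captures.

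For a function $g$ on $X_\phi$, let $\tau_\phi(g)$ be the least $t$ such that, for every span $J$ of $\phi$, there are matrices $A_J,B_J$ with

$$H_J(g)=A_JH_J(f_\phi)+H_J(f_\phi)B_J,\qquad \|A_J\|_{\rm op}+\|B_J\|_{\rm op}\le t .$$

Here $A_J$ acts on the subtree coordinate and $B_J$ on the context coordinate, and their norms are taken accordingly. If there is no such $t$, then $\tau_\phi(g)=\infty$. The function $\tau_\phi$ is homogeneous and subadditive, and $\tau_\phi(f_\phi)\le1$.

We use two standard facts. An operator acting on one coordinate of a product set keeps its norm and commutes with operators acting on the other coordinates. By Auerbach's lemma, every subspace of dimension at most $k$ is the range of a projection of norm at most $k$.

**Lemma 1.** *Let $\phi$ be non-basic. Suppose that every $H_J(f_\phi)$ is within $e$ of a matrix with columns in $C_J$, and within $e$ of a matrix with rows in $R_J$. Then every $g$ with $\tau_\phi(g)<\infty$ satisfies*
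$$\operatorname{dist}(g,W_\phi)\le4\ell^3(k+1)^3\,\tau_\phi(g)\,e .$$

*Proof.* Put $t=\tau_\phi(g)$. On the pieces with a node at $J$, write $g=a_J+b_J$, where $a_J=A_JH_J(f_\phi)$ and $b_J=H_J(f_\phi)B_J$. At the top span $I$ there is only one context, so $B_I$ is a scalar. We absorb it into $A_I$, and then $a_I=g$.

For a split $s=(J,J_1,J_2)$, define $d_s=a_J-a_{J_1}-a_{J_2}$ on the pieces containing $s$, and $d_s=0$ elsewhere. On each piece the sum of the $d_s$ telescopes, so

$$g=\sum_s d_s+\sum_{\text{leaf spans }J}a_J . \tag{1}$$

On the pieces containing $s$ we have $a_J+b_J=a_{J_1}+b_{J_1}=a_{J_2}+b_{J_2}$. This gives three expressions for the same function:

$$d_s=a_J-a_{J_1}-a_{J_2}=b_{J_1}-b_J-a_{J_2}=b_{J_2}-b_J-a_{J_1}. \tag{2}$$

All operators in the first expression act inside $J$, and the presence of $s$ is a property of the subtree at $J$. Hence $d_s$ is obtained from $H_J(f_\phi)$ by an operator of norm at most $3t$ on the subtree coordinate.

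All operators in the second expression act outside $J_1$, and the presence of $s$ is a property of the context at $J_1$. Hence $d_s$ is obtained from $H_{J_1}(f_\phi)$ by an operator of norm at most $3t$ on the context coordinate. The third expression gives the same for $J_2$.

Let $\Pi_0,\Pi_1,\Pi_2$ be projections of norm at most $k$ onto $R_J,C_{J_1},C_{J_2}$, acting on their respective coordinates. By hypothesis, $(1-\Pi_0)H_J(f_\phi)$ and $(1-\Pi_i)H_{J_i}(f_\phi)$, for $i=1,2$, have norm at most $(k+1)e$. Each projection commutes with the operator supplied by the corresponding expression in (2). Therefore $\|(1-\Pi_i)d_s\|\le3t(k+1)e$ for $i=0,1,2$, and

$$\|d_s-\Pi_0\Pi_1\Pi_2d_s\|\le(1+k+k^2)\,3t(k+1)e\le3(k+1)^3te .$$

The function $\Pi_0\Pi_1\Pi_2d_s$ lies in $R_J\otimes C_{J_1}\otimes C_{J_2}$. In the same way, for a leaf span $J$, the function $a_J$ is within $(k+1)te$ of $R_J\otimes\mathbb R^{X_J}$. Summing the errors in (1) proves the lemma. $\square$

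It matters that this bound is linear in $e$. A loss of even a square root at each of the logarithmically many levels would make the algorithm exponential.

Define the *cost* of a nonzero product $g_0\otimes g_1\otimes g_2$ at a central split to be

$$\tau_{\phi_0}(g_0)\|g_1\|\|g_2\|+\|g_0\|\tau_{\phi_1}(g_1)\|g_2\|+\|g_0\|\|g_1\|\tau_{\phi_2}(g_2).$$

For $\kappa\ge1$, a source is *$\kappa$-transparent* if two conditions hold for every non-basic frame $\phi$. First, all matrices $H_J(f_\phi)$ have rank at most $n$. Second, $f_\phi$ is a sum of products at central splits whose costs add up to at most $\kappa$.

**Theorem 1.** *Given $n,\ell,\kappa,\varepsilon,\delta$ and examples from a $\kappa$-transparent source, the algorithm, run with a suitable $\eta$, outputs a chart $w$ such that $\|w-f\|\le\varepsilon$ with probability at least $1-\delta$. Its running time and number of examples are at most*
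$$(N\kappa)^{O(\log\ell)}\,\big(\log(2/\delta)/\varepsilon\big)^{O(1)} .$$

*Proof.* Steps 2 and 3 are performed $\ell^{O(1)}$ times, so we may arrange that (F) and (C) hold throughout with probability at least $1-\delta$. Let $e_h$ be the largest value of $\|w_\phi-f_\phi\|$ over non-basic frames of level at most $h$, with $e_0=0$.

Let $\psi$ be such a frame. Each $H_J(w_\psi)$ is within $e_h$ of $H_J(f_\psi)$, which has rank at most $n$. By (C), the hypothesis of Lemma 1 holds with $e=N^{O(1)}e_h$. Thus, whenever $\tau_\psi(g)$ is finite,

$$\operatorname{dist}(g,W_\psi)\le N^{O(1)}\tau_\psi(g)\,e_h . \tag{3}$$

For a basic frame the left side is zero.

Now let $\phi$ have level $h+1$, and write $f_\phi$ as a sum of products of total cost at most $\kappa$. Replace each factor $g_i$ by a nearest point $\hat g_i$ of $W_{\phi_i}$. Since $0\in W_{\phi_i}$, we have $\|\hat g_i\|\le2\|g_i\|$. Replacing the factors one at a time therefore changes a product by at most

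$$4\sum_i\|g_i-\hat g_i\|\prod_{j\ne i}\|g_j\|.$$

By (3), $\operatorname{dist}(f_\phi,V_\phi)\le N^{O(1)}\kappa e_h$. Then (F) gives $e_{h+1}\le N^c\kappa e_h+\eta$ for an absolute constant $c$. It suffices to take $\eta=\varepsilon(1+N^c\kappa)^{-2\log_2\ell-1}$. The time bound follows from the bound on chart sizes. $\square$

The chart $w$ may have negative weights. When $f$ is a probability distribution, the distribution $|w|/\|w\|$ is within $2\varepsilon$ of it, and Lemma 3 below shows how to sample from it to any desired accuracy.

## 4 Drifting to a Learnable Language

Transparency can fail because the contributions of different categories cancel, as they do in a parity function. The next lemma shows that, when one weight is varied, harmful cancellation is confined to a small set of values. The bound depends neither on the dimensions of the matrices nor on their entries. The proof uses Gaussian elimination without pivoting, made stable by randomization (compare [23]).

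**Lemma 2.** *Let $H(t)=H_0+tH_1$ have rank at most $n$ for all $t>0$. Let $t$ be random, with $\log t$ having density at most $1/\sigma$, where $\sigma\le1$. With probability at least $1-\delta$, there are matrices $A,B$ such that*
$$tH_1=AH(t)+H(t)B,\qquad\|A\|_{\rm op}+\|B\|_{\rm op}\le\frac{(2n)^{O(1)}}{\sigma\delta}.$$

*Proof.* Put $m=2n$. The columns of all the $H(t)$ lie in the space spanned by the columns of $H(1)$ and $H(2)$, which has dimension at most $m$. The same holds for the rows. Using Auerbach bases, write $H(t)=E\tilde H(t)F$, where $E$ has a left inverse $E^+$, $F$ has a right inverse $F^+$, and all four maps have norm $m^{O(1)}$. A solution $\tilde A,\tilde B$ for $\tilde H$ gives the solution $E\tilde AE^+$, $F^+\tilde BF$ for $H$. We may also pad $\tilde H$ with zeros and afterwards keep the upper left blocks of the solution. So assume that $H(t)$ is $m\times m$. All the usual matrix norms now agree up to factors $m^{O(1)}$.

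Let $\rho$ be the maximal rank of $H(t)$, which is attained for all but finitely many $t$. Let $X,Y$ be independent $m\times m$ standard Gaussian matrices, and put $M(t)=XH(t)Y$. Almost surely the leading principal minors $\Delta_1,\dots,\Delta_\rho$ of $M$ are nonzero. Elimination over the field of rational functions of $t$ gives

$$M=LDU,\qquad D=\operatorname{diag}(\Delta_1,\Delta_2/\Delta_1,\dots,\Delta_\rho/\Delta_{\rho-1},0,\dots,0).$$

Here $L$ and $U^T$ are unit lower triangular and agree with the identity beyond column $\rho$.

Write $\Delta_p(j\to i)$ for the minor $\Delta_p$ with row $j$ replaced by row $i$. Then $L_{ij}=\Delta_j(j\to i)/\Delta_j$ for $j<i$ and $j\le\rho$. Row $i$ of $L^{-1}M$ vanishes in its first $p=\min(i-1,\rho)$ columns. Cramer's rule therefore gives $(L^{-1})_{ij}=-\Delta_p(j\to i)/\Delta_p$ for $j\le p$, and the other off-diagonal entries of $L^{-1}$ are zero.

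Fix a value of $t$ at which the rank is $\rho$, and consider one of these ratios. Given $Y$ and the other rows of $X$, its numerator and denominator are values of the same nonzero linear form at two independent Gaussian rows. So the ratio has the standard Cauchy distribution. The same argument applies to $U$ and $U^{-1}$. Each column of $X^{-1}$ or $Y^{-1}$ has Euclidean length distributed as $1/|z|$, with $z$ standard normal. By a union bound, with probability at least $1/2$ over $X,Y$,

$$L^{\pm1},\ U^{\pm1},\ X^{\pm1},\ Y^{\pm1}\quad\text{all have norm }m^{O(1)}. \tag{4}$$

Now fix $X,Y$ instead. The entries of $L,D,U$ involve at most $m^2$ minors, each a polynomial in $t$ of degree at most $m$. Put $\theta=\sigma\delta/(6m^3)$. Call $(t,X,Y)$ *bad* if $|t-z|<\theta t$ for a complex root $z$ of one of these polynomials which is not identically zero. Each root excludes values of $\log t$ from an interval of length at most $3\theta$. The probability of being bad is therefore at most $3\theta m^3/\sigma=\delta/2$.

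By Markov's inequality, with probability at least $1-\delta$ over $t$, the conditional probability of being bad is less than $1/2$. For such a $t$ we can choose $X,Y$ so that (4) holds and the triple is not bad.

For a polynomial $p$ with roots $z_i$ we have $tp'/p=\sum_i t/(t-z_i)$. Hence every entry $h$ of $L$, $D$ or $U$ satisfies $|th'|\le(2m/\theta)|h|$. In particular $tD'=QD$ for a diagonal matrix $Q$ with entries bounded by $2m/\theta$. Differentiating $M=LDU$ gives

$$tM'=(tL'+LQ)L^{-1}\,M+M\,U^{-1}(tU').$$

Both coefficients have norm $m^{O(1)}/\theta$. Multiplying by $X^{-1}$ on the left and $Y^{-1}$ on the right completes the proof. $\square$

We now allow usage to depend on the place in the sentence. A *positional grammar* of length $\ell$ has *items* $(q,J)$, where $q$ is one of $n$ categories and $J$ is a span. An item with $|J|=1$ has a probability distribution on words. Any other item has a probability distribution on a nonempty set of binary rules

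$$r:\ (q,J)\to(q_1,J_1)(q_2,J_2),$$

where $J_1,J_2$ split $J$. Derivations start from a fixed item with span $[1,\ell]$. An item occurs at most once in a derivation.

We say that the grammar has *drift $\sigma$*, where $0<\sigma\le1$, if its binary rule probabilities $p_r$ are obtained by normalizing, at each item, independent positive weights $\gamma_r$ for which $\log\gamma_r$ has density at most $1/\sigma$. The set of rules and the distributions on words are fixed and arbitrary. Thus the tree language does not depend on the random weights.

**Theorem 2.** *For any positional grammar with drift $\sigma$, with probability at least $1-\delta$ its unlabeled trees form a $\kappa$-transparent source with $\kappa=N^{O(1)}/(\sigma\delta)$. Their distribution can therefore be learned to accuracy $\varepsilon$, with overall probability at least $1-2\delta$, in time $(N/\sigma\delta)^{O(\log\ell)}\varepsilon^{-O(1)}$.*

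*Proof.* Given that the item $(q,J)$ occurs, the parts of the derivation inside and outside it are independent. So each $H_J(f_\phi)$ is a sum of $n$ matrices of rank at most one, whatever the weights are.

For a function $Z$ of the derivation, let $f_\phi[Z](x)$ be the expectation of $Z$ times the indicator that the tree yields the piece $x$. Write $\mathbf 1_a$ and $\mathbf 1_r$ for the indicators that the item $a$ or the rule $r$ occurs. For a binary rule $r$ of the item $a$, put $Z_r=\mathbf 1_r-p_r\mathbf 1_a$.

We first bound $\tau_\phi(f_\phi[Z_r])$. Fix all weights except $\gamma_r$, and let $\Gamma$ be the total weight of the rules of $a$. Since $a$ occurs at most once, $\Gamma f_\phi$ is affine in $\gamma_r$. Differentiating the probability of each derivation gives

$$\gamma_r\frac{\partial}{\partial\gamma_r}(\Gamma f_\phi)=\Gamma\big(f_\phi[Z_r]+p_rf_\phi\big).$$

Apply Lemma 2 to $H_J(\Gamma f_\phi)$ and take a union bound over the $N^{O(1)}$ choices of $\phi,J,r$. With probability at least $1-\delta$,

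$$\tau_\phi(f_\phi[Z_r])\le N^{O(1)}/(\sigma\delta)\quad\text{for all }\phi\text{ and }r. \tag{5}$$

Next we express the indicator of an item $a$ through the $Z_r$. Let $u(b)$ be the probability that a derivation grown from the item $b$ contains $a$, its root included. For a rule $r:b\to b_1b_2$, put $c_r=u(b_1)+u(b_2)$. The two spans are disjoint, so $0\le c_r\le1$. At a non-leaf item $b$ we have $\sum_rp_rc_r=u(b)-[b=a]$, and at a leaf item $u(b)=[b=a]$. In any derivation, summing over its internal items $b$, with children $b_1,b_2$, therefore gives

$$\sum_rc_rZ_r=\sum_{b}\big(u(b_1)+u(b_2)-u(b)+[b=a]\big)=\mathbf 1_a-\Pr[a\text{ occurs}].$$

Together with (5) and $\tau_\phi(f_\phi)\le1$, this yields

$$\tau_\phi(f_\phi[\mathbf 1_a])\le\kappa_0:=N^{O(1)}/(\sigma\delta)\quad\text{for all }\phi\text{ and }a. \tag{6}$$

Finally, let $r:a_0\to a_1a_2$ be a rule at a central split of $\phi$ which occurs with probability $\pi_r>0$. Let $\pi_i\ge\pi_r$ be the probability that $a_i$ occurs, and put $g_i=f_{\phi_i}[\mathbf 1_{a_i}]$. Then $\|g_i\|\le\pi_i$. Given $r$, the derivation outside $a_0$ and the derivations inside $a_1$ and $a_2$ are independent. Each has the same law as when only the corresponding item is given. Hence

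$$f_\phi=\sum_r\pi_r\;\frac{g_0}{\pi_0}\otimes\frac{g_1}{\pi_1}\otimes\frac{g_2}{\pi_2}.$$

By (6), the term belonging to $r$ costs at most $\kappa_0\sum_i\pi_r/\pi_i\le3\kappa_0$. There are at most $n^3\ell^3$ terms. This proves transparency, and Theorem 1 gives the rest. $\square$

An ordinary probabilistic grammar, conditioned on the sentence length, is a positional grammar. If $\beta_q(m)$ is the probability that $q$ yields $m$ words, a rule $q\to q_1q_2$ of probability $p$ receives at the split $(J,J_1,J_2)$ the probability

$$p\,\beta_{q_1}(|J_1|)\,\beta_{q_2}(|J_2|)\,/\,\beta_q(|J|).$$

Impossible items and rules are omitted. This gives the following statement for recursive grammars.

**Theorem 3.** *Let $P$ be the tree distribution of any probabilistic context free grammar with $n$ categories and mean sentence length at most $\Lambda$. For each length, multiply the positional binary rule probabilities by independent factors $e^u$, with $u$ uniform in $[0,\sigma]$ and $\sigma\le1$, and renormalize. Keep the distribution of lengths, and call the result $P'$. Then $P'$ has the same tree language as $P$, and $\|P'-P\|\le2\sigma\Lambda$. For $\varepsilon\le1/2$, with probability at least $1-\delta$, $P'$ can be learned to accuracy $\varepsilon$ from positive structural examples in time*
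$$\left(\frac{n|\Sigma|\Lambda}{\sigma\delta\varepsilon}\right)^{O(\log(\Lambda/\varepsilon))}.$$

*Proof.* No rule is added or removed. A derivation of $\ell$ words retains at least the fraction $e^{-\sigma\ell}\ge1-\sigma\ell$ of its probability, which gives the bound on the distance.

Lengths above $\ell_0=\lceil\Lambda/\varepsilon\rceil$ have total probability at most $\varepsilon$. Estimate the probabilities of the other lengths to within $\varepsilon/\ell_0$, and discard those whose estimate is below $2\varepsilon/\ell_0$. Examples of each remaining length are then available at polynomial cost. Length one is learned by counting. The other lengths are learned by Theorem 2, with failure probability $O(\delta/\ell_0)$ each. The total error is $O(\varepsilon)$, and it remains to rescale $\varepsilon$ and $\delta$. $\square$

Without drift, the same bound would give a quasi-polynomial algorithm for parity with noise, by the construction in [18].

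Theorem 2 also covers some models in which the examples are plain strings. In a right-linear grammar the string determines the tree, so the theorem applies to hidden Markov models with arbitrary transition graphs whose transition probabilities drift independently at each time step. For a mixture of $n$ product distributions on $\Sigma^\ell$, only the root item has a choice of binary rules. Such a mixture is therefore learnable in time $(N/\sigma\delta)^{O(\log\ell)}\varepsilon^{-O(1)}$, for arbitrary components, when only its $n$ mixing weights are perturbed. In the worst case, statistical query algorithms for this problem need $\ell^{\Omega(\sqrt n)}$ steps [4].

Repeated learning is a natural origin of drift. Consider a speaker who has the rules of a positional grammar and learns their probabilities from $M$ labeled derivations. As in the sampling model of Griffiths and Kalish [14], she draws the probabilities from her posterior, here under a uniform prior at each item. This amounts to normalizing independent Gamma weights whose shapes are one plus the observed counts.

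The logarithm of a Gamma variable of shape $\alpha$ has density at most $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le\sqrt\alpha$. Her grammar thus has drift $1/\sqrt{M+1}$, whatever corpus she saw. By Theorem 2, the next learner can acquire her distribution from unlabeled trees, knowing nothing of the rules, in time $(N(M+1)/\delta)^{O(\log\ell)}\varepsilon^{-O(1)}$. One generation suffices, and the language does not change.

In [24], by contrast, a language becomes learnable by growing. That route is also available here, and it needs no dependence on position. Start with an ordinary probabilistic grammar with tree distribution $P$. Allow a constituent of any category to be uttered on its own, and allow any constituent to be replaced by a placeholder word $*$. The placeholder is the same for all categories, so no category is ever displayed.

Precisely, give each category $q$ a start weight $\xi_q$ and a rule $q\to*$ of weight $\zeta_q$. These $2n$ weights are independent and uniform in $[\sigma,2\sigma]$, except that 1 is added to the start weight of the original start category. The old rules keep their probabilities as weights. Let $P^+$ be the tree distribution obtained by dividing the weights of all finite derivations by their total $Z$. It defines a source in which $f_\phi(x)$ is the probability that the whole example equals $x$.

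**Theorem 4.** *Suppose that, in the original grammar, a derivation from any category has at most $\Lambda$ nodes on average, and let $\sigma\le1/(8n\Lambda^2)$. Then $Z\le2$ and $\|P^+-P\|=O((n+\Lambda)\sigma)$. For each $\ell$, with probability at least $1-\delta$, the source is $\kappa$-transparent with $\kappa=N^{O(1)}/(\sigma^4\delta)$. Consequently $P$ can be learned from examples of $P^+$ to accuracy $\varepsilon+O((n+\Lambda)\sigma)$ within the time bound of Theorem 3.*

*Proof.* Let $h_q\le\Lambda$ be the original mean size of a derivation from $q$. The total weights of derivations from the categories form the least nonnegative solution of

$$x_q=\zeta_q+\sum_{r:\,q\to\text{word}}p_r+\sum_{r:\,q\to q_1q_2}p_rx_{q_1}x_{q_2}.$$

At $x_q=1+4\sigma h_q$, the right side is at most $2\sigma+1+4\sigma(h_q-1)+16\sigma^2\Lambda^2\le x_q$. So the least solution is bounded by this vector, and $Z\le(1+2n\sigma)(1+4\sigma\Lambda)\le2$. Since $P^+\ge P/Z$, the bound on the distance follows.

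The rank condition holds as before. A piece contains at most one $*$, so $Zf_\phi$ is affine in each $\xi_q$ and each $\zeta_q$. Let $f_\phi^{\,q}$ be the part of $f_\phi$ due to derivations with $q$ at the root, and let $f_{\phi,q}$ be the part due to derivations with $q$ at the gap. Then

$$Zf_\phi^{\,q}=\xi_q\frac{\partial(Zf_\phi)}{\partial\xi_q},\qquad Zf_{\phi,q}=\zeta_q\frac{\partial(Zf_\phi)}{\partial\zeta_q}.$$

The logarithms of the random weights have density at most $2/\sigma$. By Lemma 2 and a union bound, with probability at least $1-\delta$ all the functions $f_\phi^{\,q}$ and $f_{\phi,q}$ have $\tau_\phi$ at most $N^{O(1)}/(\sigma\delta)$. They also have norm at most 1.

Summing over the central splits and over the rules $r:q_0\to q_1q_2$, we have

$$f_\phi=\sum\frac{Z^2p_r}{\zeta_{q_0}\xi_{q_1}\xi_{q_2}}\;f_{\phi_0,q_0}\otimes f_{\phi_1}^{\,q_1}\otimes f_{\phi_2}^{\,q_2}.$$

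The coefficients are at most $4/\sigma^3$, which proves transparency. For the last claim, apply Theorem 1 to each length up to $\ell_0=O(\Lambda/\varepsilon)$, with accuracy $O(\varepsilon/\ell_0)$ and failure probability $O(\delta/\ell_0)$. $\square$

## 5 Choosing the Context Sets

It remains to carry out steps 2 and 3 on sets of exponential size. We use the following published results. Their algorithms are randomized and run in polynomial time, with failure probability $\delta$ at a cost polynomial in $\log(2/\delta)$. We suppress these failure probabilities below.

Dasgupta, Drineas, Harb, Kumar and Mahoney [8] show that, given a $d$-dimensional space of explicitly listed vectors, one can select $(2d/\theta)^{O(1)}$ positively weighted coordinates on which the norm of every vector in the space is preserved within a factor $1+\theta$. One can also compute a basis $u_1,\dots,u_d$ of the space such that

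$$\|z\|_2\le\Big\|\sum_iz_iu_i\Big\|\le b\|z\|_2\quad\text{for all }z,\qquad b=(2d)^{O(1)}. \tag{7}$$

Chierichetti, Gollapudi, Kumar, Lattanzi, Panigrahy and Woodruff [5] consider a matrix with $m$ columns which is within $e$ of a matrix of rank at most $n$. They show that some $n$ of its columns span an approximation with error at most $(n+1)e$. They also give an algorithm which finds $O(n\log 2m)$ columns spanning an approximation with error $O(ne)$.

The first result extends to charts by the usual method of merging and reducing. Call a positively weighted set of points a *summary* of a space of functions if it preserves the norms of all its members within a given factor.

**Lemma 3.** *Let finitely many functions on a set of pieces, or of contexts, be given by charts. A summary of their span with factor $1+\theta$ can be computed in time polynomial in $N$, the chart sizes and $1/\theta$. Within the same bound, for a nonzero chart $u$, one can sample from a distribution within $\theta$ of $|u|/\|u\|$.*

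*Proof.* Let $U_J$ be spanned by the functions which the symbols at $J$ define on subtrees. Its dimension is at most the number of symbols. For a non-leaf span, $U_J$ is contained in the sum of the spaces $U_{J_1}\otimes U_{J_2}$ over the splits of $J$, and these spaces have disjoint supports.

The product of summaries of $U_{J_1}$ and $U_{J_2}$ is a summary of $U_{J_1}\otimes U_{J_2}$, with the product of the two factors. This is seen by applying the summaries to one coordinate at a time. The union over the splits is therefore a summary of $U_J$. Reduce it by [8], losing a further factor $(1+\theta)^{1/\ell}$. At leaves, use all labels. By induction the factor at $J$ is at most $(1+\theta)^{(|J|-1)/\ell}$, which proves the first claim.

To sample, choose the splits from the top down and then the words, as in [16]. The restriction of $u$ to the trees consistent with the choices made so far is again a chart, obtained by deleting rules. Its norm can be estimated by the first claim. Make each of the at most $2\ell$ choices in proportion to these estimates, computed with relative error $O(\theta/\ell)$. $\square$

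**Lemma 4.** *Step 3 can be performed so that (C) holds, with $k=O(n\ell\log 2|\Sigma|)$.*

*Proof.* We choose the contexts; the subtrees are chosen symmetrically. Put $H=H_J(w_\phi)$. Let $U$ and $O$ be spanned by the functions which the symbols at $J$ define on subtrees and on contexts, so that $H\in U\otimes O$. Take summaries of $U$ and $O$ with factor 2, and let $H'$ be the corresponding weighted submatrix of $H$.

Suppose $H$ is within $e$ of rank $n$. By [5], some $n$ columns of $H$ span an approximation with error at most $(n+1)e$. Projecting the columns of $H$ onto their span, by a projection of norm at most $n$, gives a matrix in $U\otimes O$ of rank at most $n$ within $(n+1)^2e$ of $H$. Hence $H'$ is within $4(n+1)^2e$ of rank $n$.

Run the algorithm of [5] on $H'$, and let the selected columns be the context set. There are at most $(4|\Sigma|)^\ell$ contexts, which gives the bound on $k$. The error of the approximation to $H'$ is $O(n^3e)$. The summary of $U$ shows that the weighted sum, over the columns occurring in $H'$, of the distances from the full columns of $H$ to $C_J$ is also $O(n^3e)$.

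Let $\Pi$ be a projection onto $C_J$ of norm at most $k$. The rows of $(1-\Pi)H$ lie in $O$. The summary of $O$ therefore gives $\|(1-\Pi)H\|=O(kn^3e)$. $\square$

**Lemma 5.** *Step 2 can be performed so that (F) holds.*

*Proof.* Let $d=\dim V_\phi\le N^{O(1)}$; we may assume $d\ge1$. From a summary of $V_\phi$, compute a basis $u=(u_1,\dots,u_d)$ which, after rescaling and adjusting $b$ by a constant, satisfies (7) on all of $X_\phi$. Put $\lambda(x)=\|u(x)\|_2$ and $v(x)=u(x)/\lambda(x)$, with $v(x)=0$ where $\lambda(x)=0$. Let $G=\sum_xv(x)u(x)^T$.

The matrix $G$ is symmetric, and $\|\lambda\|\le db$. By the Cauchy–Schwarz inequality,

$$z^TGz=\sum_{x:\lambda(x)>0}\frac{(z\cdot u(x))^2}{\lambda(x)}\ge\frac{\|z\cdot u\|^2}{\|\lambda\|}\ge\frac{\|z\|_2^2}{db}.$$

Thus $\Pi g=u\cdot G^{-1}\sum_xv(x)g(x)$ defines a projection onto $V_\phi$ of norm at most $db^2$. Consequently

$$\|\Pi f_\phi-f_\phi\|\le(1+db^2)\operatorname{dist}(f_\phi,V_\phi).$$

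The coordinates of $v$ are computable and bounded by 1. So $\sum_xv(x)f_\phi(x)$ can be estimated by a sample mean, in which an example yielding no piece contributes zero. The entry $G_{ij}$ equals $\|u_j\|$ times the mean of $v_i\operatorname{sign}(u_j)$ under $|u_j|/\|u_j\|$, and it can be estimated by Lemma 3. Since $G^{-1}$ has polynomial norm, estimates with error $\eta/(2d)^{O(1)}$ give a function $w_\phi\in V_\phi$ within $\eta$ of $\Pi f_\phi$. $\square$

## 6 Conclusion

Small context sets chosen from the sample distribution suffice to learn any context free grammar's tree distribution in quasi-polynomial time, once usage has drifted slightly. The reason is that changing a rule weight cannot raise the rank of a cut above the number of categories. At most values of the weights, the effect of such a change can therefore be imitated by recombining subtrees and contexts of the current distribution. The hidden categories are linear combinations of these effects.

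The result has limits. The learner approximates the distribution by a weighted grammar. It does not recover the original rules, and it cannot decide the status of trees of negligible probability. The logarithm in the exponent comes from losing a polynomial factor in accuracy at each level, and we do not know whether it is necessary. Our perturbations either depend on position or enlarge the language. Whether arbitrary grammars become learnable under a perturbation which does neither is left open, as is the corresponding question for sentences without their structure.
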